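\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}

\title{Continuous Adaptive Step Sizes Cannot Beat Tuning\\ for First Order Optimization with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive learning rates such as the Polyak step size are proposed with two hopes: that they make tuning unnecessary, and that by reacting to the objective they converge faster than any schedule fixed in advance. This paper shows that, in the worst case, the second hope fails for every rule that depends continuously on the function values and inner products it observes. For any first-order scheme with scalar parameters and any horizon, the best dimension-free guarantee of such a rule equals that of the best predetermined schedule. This holds even if the rule knows the optimal value and can measure distances to the minimizer. Consequently, the silver rate is optimal among all continuous adaptive step sizes for gradient descent, and no continuous choice of nonnegative step sizes and momenta in $[0,1]$ gives heavy-ball Nesterov's rate. Rules that apply one scale-invariant formula at every iteration, such as the generalized Polyak step sizes, give heavy-ball no acceleration at all: from a suitable initial state their rate is no better than $1-40/\kappa$. The equivalence with tuning extends to stochastic gradients. The proofs mix hard functions in proportions determined by a fixed point theorem.
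\end{abstract}

\section{Introduction}

Let $f$ be a smooth function with minimizer $x^\ast$ and optimal value $f^\ast$. We study first-order methods for
\begin{equation}
\min_{x\in\R^d} f(x),
\end{equation}
with either exact gradients or mini-batch gradients of a finite sum. Their speed depends on a few scalars, chiefly the step size $\eta_k$ and the momentum $\beta_k$. These can be listed in advance, which we call a \emph{schedule}, or computed from the observed values and gradients, which we call a \emph{rule}.

The classical rule is the step size of Polyak \cite{polyak69}. Wang, Johansson and Zhang \cite{wjz} extended it to momentum by minimizing an upper bound on the next distance to $x^\ast$. They obtained ALR-HB for the heavy-ball method (HB) and ALR-MAG for the moving averaged gradient (MAG). Both are fast in their experiments. However, their guarantee for ALR-MAG is a rate $1-(1-\beta)/(2\kappa)$ at condition number $\kappa$, which is best when momentum is switched off. Constant parameters cannot accelerate heavy-ball on smooth strongly convex functions \cite{gtd}. It is natural to ask whether a sharper analysis or a better formula can, and more generally whether an adaptive formula can ever do more than good tuning.

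\subsection{Motivation}

Lower bounds for schedules do not answer this question directly. They read the schedule and then build a function on which it fails. If a rule is run on that function, it chooses different parameters, and the function may no longer be hard. The difficulty is real: the optimal rate of gradient descent (GD) with a schedule is the silver rate \cite{silver,jh}, and there is an adaptive rule that beats it \cite{adaptive}.

Our starting point is that the Polyak step size and its relatives are \emph{continuous} formulas. Place the hard functions of many schedules on orthogonal subspaces, with adjustable weights. The weights determine what the rule observes, and hence what it plays. What it plays determines which functions should receive weight. For a continuous rule this loop has a fixed point, at which the rule plays a schedule that is bad for the very function it faces.

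\subsection{Contribution}

{\bf Continuous adaptivity is equivalent to tuning.} We treat all methods that move in the span of past gradients with scalar coefficients.
\begin{enumerate}
\item[(i)] No continuous rule has a better worst-case error than the best schedule (Theorem~\ref{thm:main}). No constant is lost. The rule may use the whole past, the iteration number, $f^\ast$ and inner products with $x_k-x^\ast$. Its steps need not be capped or positive. A rule made of $K$ continuous pieces gains at most a factor $K$.
\item[(ii)] The optimal rate of GD with continuous rules on smooth convex functions is $\Theta(n^{-\log_2(1+\sqrt2)})$. For HB with nonnegative steps and momenta in $[0,1]$, the error is $\Omega(n^{-(1+\sqrt5)/2}/\log n)$ (Corollary~\ref{cor:rates}). These follow from (i) and the bounds for schedules in \cite{jh,mz}.
\item[(iii)] Every stationary rule for HB or MAG, including ALR-HB and ALR-MAG, has a trajectory with rate at least $1-40/\kappa$ (Theorem~\ref{thm:stat}). This extends the non-acceleration theorem of \cite{gtd} from constant to adaptive parameters.
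\end{enumerate}

{\bf Stochastic extension.} With mini-batch gradients, with or without interpolation, no continuous rule beats the best \emph{deterministic} schedule (Theorem~\ref{thm:stoch}). This covers the stochastic Polyak step size \cite{sps} and the rules ALR-SHB and ALR-SMAG of \cite{wjz}.

\section{Adaptive Rules and Schedules}\label{sec:model}

Fix a horizon $n$ and write $g_k=\nabla f(x_k)$. A \emph{scheme} is an iteration
\begin{equation}\label{eq:scheme}
x_{k+1}=x_1-\sum_{j=1}^k h_{kj}(\theta_1,\dots,\theta_k)\,g_j,\qquad k=1,\dots,n,
\end{equation}
where the $h_{kj}$ are continuous real functions. The parameter $\theta_k$ lies in a nonempty closed convex subset $\Theta_k$ of a Euclidean space. A schedule is a point $\theta\in\Theta_1\times\dots\times\Theta_n$.

The \emph{history} $Z_k$ consists of the Gram matrix of $x_1-x^\ast,g_1,\dots,g_k$ and the gaps $f(x_j)-f^\ast$ for $j\le k$. A rule chooses $\theta_k=\varphi_k(Z_k)\in\Theta_k$. The maps $\varphi_k$ may depend on $n$ and on the constants of the function class. From $Z_k$ a rule can recover its earlier parameters and all inner products among the vectors $x_j-x^\ast$ and $g_j$, $j\le k$.

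\subsection{Rules for Heavy-Ball and MAG}

The two momentum schemes of \cite{wjz} are
\begin{align}
x_{k+1}&=x_k-\eta_kg_k+\beta_k(x_k-x_{k-1}),\tag{HB}\\
x_{k+1}&=x_k-\eta_kd_k,\qquad d_k=\beta d_{k-1}+g_k,\tag{MAG}
\end{align}
where $\beta\in[0,1)$ is fixed in MAG. Started from rest, that is with $x_0=x_1$ or $d_0=0$, both have the form \eqref{eq:scheme}. So do GD and Nesterov's method. The rules ALR-HB (with $\beta_k=\beta$) and ALR-MAG are, respectively,
\begin{equation}\label{eq:alr}
\eta_k=\frac{f(x_k)-f^\ast+\beta\langle g_k,x_k-x_{k-1}\rangle}{\|g_k\|^2},
\qquad
\eta_k=\frac{f(x_k)-f^\ast}{\|d_k\|^2}.
\end{equation}
They approximate the \emph{ideal step}, which minimizes $\|x_{k+1}-x^\ast\|$ exactly. The ideal step cannot be implemented, but it is a rule in our sense.

\subsection{A Least-Squares Illustration}

The following example shows how weights can force an adaptive rule to play a given schedule.

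\begin{example}
Let $\kappa=L/\mu>9$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. On $f(u,v)=(\mu u^2+Lv^2)/2$, ALR-HB with $\beta=\rho^2$ has a trajectory along which $\eta_k$ always equals the tuned value $\eta^\ast=4/(\sqrt L+\sqrt\mu)^2$ of \cite{polyak64}.
\end{example}
\begin{proof}
For any $a,b$, the sequence $x_k=(a\rho^k,b(-\rho)^k)$ solves HB with parameters $(\eta^\ast,\rho^2)$. The ALR-HB step is the unique one with $\langle g_k,x_{k+1}-x_k\rangle=-f(x_k)$. For every $k$ this condition reads $\mu a^2(\rho-\frac12)=Lb^2(\rho+\frac12)$, which has a nonzero solution because $\rho>\frac12$.
\end{proof}

\section{Related Work}

{\bf Lower bounds for schedules.} Goujaud, Taylor and Dieuleveut \cite{gtd} proved non-acceleration of constant-parameter HB using cycles on roots of unity. Spirals and spectral measures were used to refine this picture in \cite{hernanz,pvt}. Our Lemma~\ref{lem:spiral} is a variant of these constructions. For GD, the lower bounds of \cite{mc,yl} led to the sharp result of Jeong and Hong \cite{jh}. Ma and Zhang \cite{mz} treated time-varying HB. All of these bounds concern parameters chosen in advance.

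{\bf Adaptive step sizes.} Polyak-type steps give acceleration within Nesterov-type schemes \cite{barre,dll}, and for HB on quadratics \cite{gtdquad}. Slow instances are known for particular rules, including exact line search \cite{dgt}, the Barzilai--Borwein step \cite{lisun} and Polyak's step \cite{he}. Each is computed from the formula at hand, whereas our argument needs only continuity. Drori and Taylor \cite{dt} convert guarantees for exact span searches into guarantees for fixed-step methods. Their conversion starts from one specific adaptive method and generally produces a scheme with full memory. Ours starts from any continuous rule and keeps the scheme.

{\bf Convexity and fixed points.} For a fixed schedule, the attainable Gram matrices and function values form a convex set. This fact underlies performance estimation \cite{thg}, and our mixtures realize it directly. Adaptive information is known to be of little help for linear problems \cite{novak}, by a symmetry argument that does not apply here. Our weights follow Nash's proof of the existence of equilibria \cite{nash}. A similar divide between continuous and discontinuous opponents occurs in calibration \cite{kf}.

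\section{Preliminaries and Worst-Case Analysis}\label{sec:theory}

Fix $0\le\mu<L$ and $R>0$. Let $\cF_{\mu,L}$ denote the $L$-smooth, $\mu$-strongly convex functions. An \emph{instance} $I$ is an $L$-smooth function in any finite dimension, together with a minimizer $x^\ast$ and a starting point with $\|x_1-x^\ast\|\le R$. We translate so that $x^\ast=0$. Running a schedule $\theta$ on $I$ gives histories $Z_k(\theta,I)$ and an error
\[
e(\theta,I)=f(x_{n+1})-f^\ast .
\]
Both are continuous in $\theta$, and $Z_k(\theta,I)$ depends on $\theta$ only through $\theta_1,\dots,\theta_{k-1}$.

\begin{definition}[Mixture]
Let $I_1,\dots,I_M$ have functions $f_i$ and starting points $x_1^i$, and let $w$ be a probability vector. The mixture $\bigoplus_iw_iI_i$ has function and starting point
\begin{equation}\label{eq:mix}
F(y_1,\dots,y_M)=\sum_iw_if_i\bigl(y_i/\sqrt{w_i}\bigr),\qquad \bigl(\sqrt{w_i}\,x_1^i\bigr)_i .
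\end{equation}
Terms with $w_i=0$ are omitted.
\end{definition}

\begin{lemma}\label{lem:mix}
For every schedule $\theta$, the histories and the error on $\bigoplus_iw_iI_i$ are $\sum_iw_iZ_k(\theta,I_i)$ and $\sum_iw_ie(\theta,I_i)$.
\end{lemma}

Fix a reference instance $Q$ with function $\frac12\sum_{i=1}^{n+1}\lambda_iu_i^2$, where the $\lambda_i\in(\mu,L]$ are distinct, and with a starting point that has no zero coordinate. A class $\cC$ of instances is \emph{mixable} if it contains $Q$ and is closed under mixtures. Examples are $\cF_{\mu,L}$, the quadratics in $\cF_{\mu,L}$, and the smooth semi-strongly convex or quasar-convex functions considered in \cite{wjz}. In each case the defining inequalities are preserved by the scaling in \eqref{eq:mix} and add over blocks.

The formulas \eqref{eq:alr} are singular when a denominator vanishes. To allow for this, we ask for continuity only on
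\[
\cC_\delta=\{\delta Q\oplus(1-\delta)I:\ I\in\cC\},\qquad 0<\delta<1 .
\]

\begin{definition}[Continuous rule]\label{def:cont}
A rule has \emph{$K$ pieces} if every $\cC_\delta$ is a union of $K$ subsets with the following property. For each subset and each $k$, the map $\varphi_k$ is uniformly continuous on bounded sets of histories that the rule itself generates on that subset. A rule with one piece is \emph{continuous}.
\end{definition}

\begin{lemma}\label{lem:formula}
Suppose that $\theta_k$ is given by a formula in $(\theta_1,\dots,\theta_{k-1},Z_k)$ that is continuous wherever $g_1,\dots,g_k$, and for MAG also $d_k$, are nonzero. Then the rule is continuous.
\end{lemma}

The lemma covers Polyak's step, both rules in \eqref{eq:alr}, and the ideal step, together with their shifted, clipped and warmed-up versions. It also covers scalar AdaGrad steps and step sizes produced by a neural network with continuous activations that reads the history. A rule that switches between such formulas using at most $t$ yes/no tests per run has $2^t$ pieces.

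\subsection{Continuous Rules in Deterministic Optimization}

Define
\[
V_K=\inf_{\theta^1,\dots,\theta^K}\ \sup_{I\in\cC}\ \min_{1\le a\le K}e(\theta^a,I).
\]
Thus $V_1$ is the worst-case error of the best schedule. The quantity $V_K$ is the guarantee obtained by trying $K$ schedules and keeping the best result.

\begin{theorem}\label{thm:main}
For every scheme \eqref{eq:scheme} and every mixable class $\cC$, a rule with $K$ pieces satisfies
\[
\sup_{I\in\cC}\ \bigl(f(x_{n+1})-f^\ast\bigr)\ \ge\ V_K\ \ge\ V_1/K .
\]
In particular, the infimum of the worst-case error over all continuous rules is exactly $V_1$. The same holds with $e$ replaced by $\|x_{n+1}-x^\ast\|^2$, by $\|g_{n+1}\|^2$, or by the minimum of one of these three measures over the iterates.
\end{theorem}

For the classes listed above, dimension $n+2$ suffices. Restricting $f$ to the span of $x_1,g_1,\dots,g_{n+1}$ keeps it in the class and changes neither the histories nor the error.

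Theorem~\ref{thm:main} turns lower bounds for schedules into lower bounds for rules. We use two such bounds on $\cF_{0,L}$, in which $c>0$ is an absolute constant and
\[
s=\log_2(1+\sqrt2)\approx1.272,\qquad \alpha=(1+\sqrt5)/2\approx1.618 .
\]
For GD with arbitrary real step sizes, $V_1\ge cLR^2n^{-s}$ \cite[Theorem~1.1]{jh}. For HB started from rest, with $\eta_k\ge0$, $\beta_k\in[0,1)$ and $n\ge2$, every schedule has worst-case error at least $cLR^2n^{-\alpha}/\log n$ \cite[Theorem~2.1]{mz}.

\begin{corollary}\label{cor:rates}
On smooth convex functions, the worst-case error of a rule with $K$ pieces is at least
\begin{enumerate}
\item[(i)] $cLR^2/(Kn^{s})$ for GD with real step sizes;
\item[(ii)] $cLR^2/(Kn^{\alpha}\log n)$ for HB started from rest, with $\eta_k\ge0$, $\beta_k\in[0,1]$ and $n\ge2$.
\end{enumerate}
\end{corollary}

For $K=1$, part (i) is attained up to a constant by the silver schedule \cite{silver}. It also shows that a rule with rate $O(n^{-s-\epsilon})$ needs $\Omega(n^\epsilon)$ pieces, so the improvement in \cite{adaptive} necessarily relies on discontinuous decisions. Part (ii) applies to ALR-HB and to the ideal step once they are clipped at zero, under any momentum schedule in $[0,1]$.

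\subsection{Non-Acceleration of Stationary Rules}

The rules \eqref{eq:alr} use the same formula at every iteration and are unaffected by the rescaling $f\mapsto t^2f(\cdot/t)$. Such rules can be forced to play \emph{constant} parameters, which gives a stronger conclusion. Here $\mu>0$ and $\kappa=L/\mu$.

Fix a memory length $p\ge1$. Take the Gram matrix of $x_{k-j}-x^\ast$ and $g_{k-j}$ for $0\le j\le p$, including $d_k$ in the case of MAG, and take the gaps $f(x_{k-j})-f^\ast$. Divide all of them by $\|x_k-x^\ast\|^2$ and call the result the \emph{state} $Y_k$. By a state we mean any array obtained in this way from some $f\in\cF_{\mu,L}$, arbitrary points with $x_k\ne x^\ast$, and an arbitrary vector $d_k$.

\begin{definition}[Stationary rule]
A stationary rule is an update $(\theta_k,r_{k+1})=\varphi(Y_k,r_k)$, where $r_k$ is an optional internal variable in a compact convex subset $B$ of a Euclidean space. For HB, $\theta_k=(\eta_k,\beta_k)$ is any real pair. For MAG, $\theta_k=(\eta_k,\beta)$ with $\eta_k$ real. We require $\varphi$ to be uniformly continuous when $Y$ ranges over a bounded set of states. For MAG this is required only when the entry $\|d_k\|^2/\|x_k-x^\ast\|^2$ stays bounded away from zero.
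\end{definition}

Since $\|g_k\|\ge\mu\|x_k-x^\ast\|$, both rules in \eqref{eq:alr} and the ideal step are stationary. So is the version ALR-HB(v2) of \cite{wjz}, which adds $1/(2L)$ to the step. Let $\rho_Q(\eta,\beta)$ be the largest modulus of a root of
\begin{equation}\label{eq:char}
z^2-(1+\beta-\eta\lambda)z+\beta=0
\end{equation}
over $\lambda\in[\mu,L]$. This is the rate of constant-parameter HB on quadratics.

\begin{theorem}\label{thm:stat}
Consider any stationary rule for HB or MAG.
\begin{enumerate}
\item[(i)] If $\kappa>40$, there are $f\in\cF_{\mu,L}$ and initial data such that $x_1\neq x^\ast$ and
\[
\|x_{k+1}-x^\ast\|=\rho^k\|x_1-x^\ast\|\quad\text{for all }k,\qquad \rho\ge1-\frac{40}{\kappa}.
\]
\item[(ii)] For every $\kappa>1$, there are a quadratic $f\in\cF_{\mu,L}$ and initial data for which the rule plays a constant pair $(\eta,\beta)$ and the same identity holds with $\rho=\rho_Q(\eta,\beta)$.
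\end{enumerate}
The initial data are $x_{1-p},\dots,x_1$, the variable $r_1$, and for MAG the vector $d_0$.
\end{theorem}

The order $1/\kappa$ in (i) is attained by GD. Hence no stationary formula, and in particular no sharper continuous and scale-invariant estimate of the ideal step, yields an accelerated rate that holds from every initial state. Part (ii) says that on least-squares problems, for each $\beta$, the worst-case rates of ALR-HB and ALR-MAG are no better than that of the best constant step size for this $\beta$.

\subsection{Continuous Rules in Stochastic Settings}

Now an instance is a finite sum $f=\frac1m\sum_{\xi=1}^mf(\cdot\,;\xi)$, with $m$ arbitrary. Let $\cC$ consist of the instances in which every $f(\cdot\,;\xi)$ is convex and $L$-smooth, $f\in\cF_{\mu,L}$, $\|x_1-x^\ast\|\le R$, and
\[
\E_\xi\bigl[f(x^\ast;\xi)-\inf_xf(x;\xi)\bigr]\le\sigma^2 .
\]
Interpolation is the case $\sigma=0$. At step $k$ we draw a batch $S_k$ of $b$ independent uniform labels and let $f_{S_k}$ be its average loss. The scheme uses $g_k=\nabla f_{S_k}(x_k)$, and the gaps in the history are $f_{S_j}(x_j)-\inf f_{S_j}$.

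Instances with the same labels are mixed label by label, and $Q$ uses the same quadratic for every label. Continuity is as in Definition~\ref{def:cont}, over all sample paths. Lemma~\ref{lem:formula} remains valid, so SPS, ALR-SHB and ALR-SMAG are continuous. Let
\[
V^{\rm st}=\inf_\theta\ \sup_{I\in\cC}\ \E\bigl[f(x_{n+1})-f^\ast\bigr],
\]
where the infimum is over deterministic schedules.

\begin{theorem}\label{thm:stoch}
For every scheme, every continuous rule, every $v<V^{\rm st}$ and every $\epsilon>0$, there are an instance in $\cC$ and a deterministic schedule $\theta$ with the following property. With probability at least $1-\epsilon$, the rule plays exactly $\theta$ and $f(x_{n+1})-f^\ast>v$.
\end{theorem}

One might expect a stochastic rule to gain by giving different samples different steps. The proof removes this advantage by making all samples look alike to the rule.

\section{Evaluation of the Assumptions}

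Since the results are lower bounds, we examine their scope in place of experiments.

{\bf Continuity.} It cannot be dropped, by \cite{adaptive} and \cite{jh}. For methods with many discrete decisions, such as backtracking or frequent restarts, $K$ is large and our bound is weak.

{\bf Dimension.} It must be allowed to grow with $n$. The rule of \cite{gtdquad} solves every strongly convex quadratic on $\R^d$ in $d$ steps, which no schedule does.

{\bf Known constants.} The competing schedule is tuned to the class. A single rule can still be competitive on many classes at once, and it can be much faster on particular instances. Our results are therefore consistent with the experiments of \cite{wjz}.

{\bf Initialization.} Theorems~\ref{thm:main} and~\ref{thm:stoch} use the scheme's own initialization. Theorem~\ref{thm:stat}, like the cycles of \cite{gtd}, chooses the initial state together with the function. We do not claim that its trajectory is attracting.

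\section{Conclusion}

In the worst case, a continuous adaptive step size can replace tuning but cannot improve on it, with exact or stochastic gradients. For the generalized Polyak step sizes, the lack of an accelerated rate valid from every initial state is shared by all stationary formulas. Two questions are not settled here. The optimal exponent of HB schedules with $\eta_k\ge0$ and $\beta_k\in[0,1]$ lies between $s$ and $\alpha$; by Theorem~\ref{thm:main}, it is also the optimal exponent of continuous rules. Coordinate-wise methods such as Adam fall outside \eqref{eq:scheme}, because they can treat the blocks of a mixture differently.

\begin{thebibliography}{99}\small
\bibitem{adaptive} Adaptive gradient descent breaks the silver rate. arXiv:2612.38130, 2026.
\bibitem{silver} J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. \emph{Math. Program.}, 2025.
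\bibitem{barre} M. Barr\'e, A. Taylor and A. d'Aspremont. Complexity guarantees for Polyak steps with momentum. \emph{COLT}, 2020.
\bibitem{dgt} E. de Klerk, F. Glineur and A. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. \emph{Optim. Lett.}, 2017.
\bibitem{dll} Q. Deng, G. Lan and Z. Lin. Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319, 2024.
\bibitem{dt} Y. Drori and A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. \emph{Math. Program.}, 2020.
\bibitem{gtdquad} B. Goujaud, A. Taylor and A. Dieuleveut. Quadratic minimization: from conjugate gradient to an adaptive heavy-ball method with Polyak step-sizes. arXiv:2210.06367, 2022.
\bibitem{gtd} B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. \emph{Math. Program.}, 2025.
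\bibitem{he} C. He, W. Gao, B. Jiang, M. Udell and S. Zhang. New results on the Polyak stepsize: tight convergence analysis and universal function classes. Preprint, 2025.
\bibitem{hernanz} M. Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310, 2026.
\bibitem{jh} Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
\bibitem{kf} S. Kakade and D. Foster. Deterministic calibration and Nash equilibrium. \emph{COLT}, 2004.
\bibitem{lisun} D. Li and R. Sun. On a faster $R$-linear convergence rate of the Barzilai--Borwein method. arXiv:2101.00205, 2021.
\bibitem{sps} N. Loizou, S. Vaswani, I. Laradji and S. Lacoste-Julien. Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence. \emph{AISTATS}, 2021.
\bibitem{mc} J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
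\bibitem{mz} J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.
\bibitem{nash} J. Nash. Non-cooperative games. \emph{Ann. of Math.}, 1951.
\bibitem{novak} E. Novak. On the power of adaption. \emph{J. Complexity}, 1996.
\bibitem{pvt} D. Pasechnyuk-Vilensky and M. Tak\'a\v{c}. Two answers on heavy-ball dynamics. arXiv:2610.09912, 2026.
\bibitem{polyak64} B. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 1964.
\bibitem{polyak69} B. Polyak. Minimization of unsmooth functionals. \emph{USSR Comput. Math. Math. Phys.}, 1969.
\bibitem{thg} A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 2017.
\bibitem{wjz} X. Wang, M. Johansson and T. Zhang. Generalized Polyak step size for first order optimization with momentum. \emph{ICML}, 2023.
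\bibitem{yl} Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:theory}}

\subsection{Proofs for Deterministic Optimization}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
The gradient of $F$ at $(\sqrt{w_i}\,x^i)_i$ is $(\sqrt{w_i}\,\nabla f_i(x^i))_i$. For a fixed schedule, \eqref{eq:scheme} is linear in $x_1$ and the gradients. By induction, the iterates on the mixture are $(\sqrt{w_i}\,x_k^i)_i$, where $x_k^i$ are the iterates on $I_i$. All inner products and gaps are therefore averages with weights $w_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
Let $A$ be the Hessian of $Q$. Under any schedule, the gradients on $Q$ are $g_j=AP_j(A)x_1$, where $P_j$ is a polynomial of degree less than $j$ with $P_j(0)=1$. For MAG, $d_k$ has the same form with the polynomial $\sum_{j\le k}\beta^{k-j}P_j$, which is positive at zero. A nonzero polynomial of degree at most $n$ cannot vanish at all $n+1$ eigenvalues, so these vectors are nonzero.

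We argue by induction on $k$. Take a bounded set of histories $Z_k$ generated by the rule on $\cC_\delta$. On it, $\theta_1,\dots,\theta_{k-1}$ are uniformly continuous, so they stay in a compact set. Over this compact set, the values of $\|g_j\|^2$ and $\|d_k\|^2$ on $Q$ have a positive minimum. By Lemma~\ref{lem:mix}, their values on $\cC_\delta$ are at least $\delta$ times this minimum. The arguments of the formula thus stay in a compact set on which it is continuous, hence uniformly continuous.
\end{proof}

The next lemma selects the weights. We write $\Delta_M$ for the probability simplex in $\R^M$.

\begin{lemma}\label{lem:fix}
Let $C$ be a nonempty compact convex subset of a Euclidean space. Let $e_1,\dots,e_M:C\to\R$ be continuous with $\max_ie_i>v$ on $C$, and let $\Psi:C\times\Delta_M\to C$ be continuous. Then there are $\vartheta\in C$ and $w\in\Delta_M$ such that $\Psi(\vartheta,w)=\vartheta$, and $e_i(\vartheta)>v$ whenever $w_i>0$.
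\end{lemma}
\begin{proof}
The weights $w_i(\vartheta)=(e_i(\vartheta)-v)_+/\sum_j(e_j(\vartheta)-v)_+$ are well defined and continuous. Apply Brouwer's theorem to $\vartheta\mapsto\Psi(\vartheta,w(\vartheta))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $v<V_K$ and $\delta\in(0,1)$. Let $\cC^1,\dots,\cC^K$ be the subsets of $\cC_\delta$ given by Definition~\ref{def:cont}. We may assume that they are nonempty, since they are allowed to overlap.

\emph{Step 1: a compact set of parameters.} The histories and parameters generated by the rule on $\cC_\delta$ are bounded. Indeed, if $\theta_1,\dots,\theta_{k-1}$ are bounded, then $\|x_1\|\le R$, $\|g_j\|\le L\|x_j\|$ and $f(x_j)-f^\ast\le\frac L2\|x_j\|^2$ bound $Z_k$ through \eqref{eq:scheme}. Uniform continuity on each of the $K$ subsets then bounds $\theta_k$.

Let $C_k\subseteq\Theta_k$ be the closed convex hull of the values of $\theta_k$. It is compact. Restrict $\varphi_k$ to the histories generated on $\cC^a$. Extend this map to the closure by uniform continuity, extend it to the whole Euclidean space by Tietze's theorem, and compose with the projection onto $C_k$. This gives a continuous map $\tilde\varphi_k^a$ with values in $C_k$ that agrees with the rule along every run on $\cC^a$. Put $C=(C_1\times\dots\times C_n)^K$.

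\emph{Step 2: finitely many hard instances.} For each $\vartheta=(\theta^1,\dots,\theta^K)\in C$, the definition of $V_K$ gives $I\in\cC$ with $\min_ae(\theta^a,I)>v$. This inequality persists in a neighborhood of $\vartheta$. By compactness there are $I_1,\dots,I_M\in\cC$ such that the functions
\[
e_i(\vartheta)=\min_ae(\theta^a,I_i)
\]
satisfy $\max_ie_i>v$ on $C$.

\emph{Step 3: the fixed point.} For $w\in\Delta_M$ let $I(w)=\delta Q\oplus(1-\delta)\bigoplus_iw_iI_i\in\cC_\delta$. Define
\[
\Psi(\vartheta,w)=\Bigl(\tilde\varphi_k^a\bigl(Z_k(\theta^a,I(w))\bigr)\Bigr)_{a\le K,\ k\le n}\in C .
\]
By Lemma~\ref{lem:mix},
\[
Z_k(\theta^a,I(w))=\delta Z_k(\theta^a,Q)+(1-\delta)\sum_iw_iZ_k(\theta^a,I_i),
\]
so $\Psi$ is continuous. Let $(\vartheta,w)$ be given by Lemma~\ref{lem:fix}.

\emph{Step 4: the run of the rule.} Choose $a$ with $I(w)\in\cC^a$ and run the rule on $I(w)$. Suppose that it has played $\theta_1^a,\dots,\theta_{k-1}^a$, which is vacuous for $k=1$. Its history is then $Z_k(\theta^a,I(w))$. This history comes from a run on $\cC^a$, so the rule next plays
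\[
\tilde\varphi_k^a\bigl(Z_k(\theta^a,I(w))\bigr)=\theta_k^a .
\]
By induction it plays $\theta^a$, and its error is
\[
e(\theta^a,I(w))\ge(1-\delta)\sum_iw_ie(\theta^a,I_i)>(1-\delta)v .
\]
Letting $\delta\downarrow0$ and $v\uparrow V_K$ proves the first inequality.

For the second, take any $K$ schedules, choose a nearly worst instance for each, and mix these instances with equal weights. Each schedule keeps at least a fraction $1/K$ of its error. The equality for continuous rules follows because every schedule is a continuous rule.

We used only three properties of $e$: it is nonnegative, it is continuous in $\theta$, and on a mixture it is at least the weighted average. The other measures in the statement also have these properties.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Apply Theorem~\ref{thm:main} with $\Theta_k=\R$ for (i) and $\Theta_k=[0,\infty)\times[0,1]$ for (ii). It remains to extend the cited HB bound to schedules with some $\beta_k=1$. Since gradients are $L$-Lipschitz and $\|x_1\|\le R$, the functions $e(\cdot,I)$ are equicontinuous on bounded sets of schedules. Hence $\sup_Ie(\theta,I)$ is continuous in $\theta$, and the bound passes to the closure.
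\end{proof}

\subsection{Proofs for Stationary Rules}

Identify $\R^2$ with $\mathbb C$. Call a pair of complex numbers $(u,\lambda)$, with $|u|=1$ and $\lambda=a+ib$, \emph{admissible} if either $\lambda\in[\mu,L]$, or $u=e^{2\pi i/N}$ for an integer $N\ge2$ and
\begin{equation}\label{eq:adm}
\mu\le a-(N+1)|b|,\qquad a+(N+1)|b|\le L .
\end{equation}
The admissible pairs form a compact set, because \eqref{eq:adm} forces $b\to0$ as $N\to\infty$. They satisfy $\mu\le|\lambda|\le L$.

\begin{lemma}\label{lem:plane}
For each admissible pair there is $f\in\cF_{\mu,L}$ on the plane, with minimum $f(0)=0$, such that $\nabla f(x)=\lambda x$ and $f(x)=\frac a2|x|^2$ at all points $x=tu^k$ with $t>0$ and $k\in\mathbb Z$. If $\lambda$ is real, $f$ is quadratic.
\end{lemma}
\begin{proof}
If $b=0$, take $f(x)=\frac a2|x|^2$. Otherwise take
\[
f(te^{i\phi})=t^2\Bigl(\frac a2+\zeta(\phi)\Bigr),\qquad \zeta(\phi)=\frac bN\sin N\phi .
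\]
At the stated points $\zeta=0$ and $\zeta'=b$, which gives the value and the gradient. Away from the origin, the Hessian in the polar frame is
\[
aI+\begin{pmatrix}2\zeta&\zeta'\\ \zeta'&2\zeta+\zeta''\end{pmatrix}.
\]
The second matrix has absolute row sums at most $(N+1)|b|$. By \eqref{eq:adm}, the eigenvalues of the Hessian lie in $[\mu,L]$. The gradient is continuous at the origin and vanishes there, so $f\in\cF_{\mu,L}$.
\end{proof}

For $\theta=(\eta,\beta)\in\R^2$ and $\kappa>40$, put
\[
\rho(\theta)=\max\{\rho_Q(\theta),\,1-40/\kappa\}.
\]
This is a continuous function. Let $\cS(\theta)$ be the set of pairs $(z,\lambda)$ that solve \eqref{eq:char} and have $z=\rho(\theta)u$ with $(u,\lambda)$ admissible. Each such pair gives a trajectory $x_k=z^k$ of HB with constant parameters $\theta$ on the function of Lemma~\ref{lem:plane}. All these trajectories have the same rate $\rho(\theta)$, so their proportions in a mixture do not change with time.

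\begin{lemma}\label{lem:spiral}
The set $\cS(\theta)$ is nonempty for every $\theta\in\R^2$.
\end{lemma}
\begin{proof}
If $\rho(\theta)=\rho_Q(\theta)$, take a real $\lambda$ and a root that attain $\rho_Q(\theta)$.

Otherwise $\rho:=\rho(\theta)=1-40/\kappa$, and for every $\lambda\in[\mu,L]$ both roots of \eqref{eq:char} have modulus less than $\rho$. Hence $|\beta|<\rho^2$, and the polynomial is positive at $z=\pm\rho$. Put $t=1-\beta/\rho$ and $E=\eta L$, and note that $t>1-\rho>0$. Positivity at $(z,\lambda)=(\rho,\mu)$ and at $(-\rho,L)$ gives
\[
\eta\mu>(1-\rho)t,\qquad E<(1+\rho)(1+\beta/\rho)<4 .
\]
Therefore $40t<E<4$, and in particular $t<1/10$.

Take $N=\lceil9/\sqrt E\,\rceil$ and $\omega=2\pi/N$. Then $N\ge5$ and $9/\sqrt E\le N\le11/\sqrt E$. Consequently
\[
0.326E\le\omega^2\le0.488E,\qquad 0.434\,\omega^2\le1-\cos\omega\le\omega^2/2,
\]
where the lower bound on $1-\cos\omega$ uses $1-\cos\omega\ge\omega^2/2-\omega^4/24$ and $\omega\le2\pi/5$.

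Set $z=\rho e^{i\omega}$ and solve \eqref{eq:char} for $\lambda=a+ib$:
\[
\eta a=(1-\rho)t+(\rho+\beta/\rho)(1-\cos\omega),\qquad
\eta b=-(\rho-\beta/\rho)\sin\omega .
\]
Here $\rho+\beta/\rho=2-t-(1-\rho)\in(1.8,2)$ and $\rho-\beta/\rho=t-(1-\rho)\in(0,t)$. Also $0<(1-\rho)t<E/400$. It follows that
\[
\frac E4\le\eta a\le\frac E2,\qquad (N+1)\eta|b|\le\frac{12\pi}{5}\,t\le\frac E5 .
\]
Thus $a\pm(N+1)|b|\in[L/20,\,7L/10]\subset[\mu,L]$, which is \eqref{eq:adm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
We first prove (i). Let $\theta$ range over $\R^2$ for HB and over $\R\times\{\beta\}$ for MAG. For $(z,\lambda)\in\cS(\theta)$, let $y(z,\lambda)$ be the state of the trajectory $x_k=z^k$. It does not depend on $k$. It consists of the real inner products among $z^{-j}$ and $\lambda z^{-j}$, and the gaps $\frac12|z|^{-2j}\operatorname{Re}\lambda$, for $0\le j\le p$.

For MAG we also set
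\[
d_k=\frac{\lambda z^k}{1-\beta/z}.
\]
Then $d_k=\beta d_{k-1}+g_k$, and \eqref{eq:char} gives $x_{k+1}=x_k-\eta d_k$. The roots of \eqref{eq:char} have product $\beta$, so $|z|\ge\rho_Q(\theta)\ge\sqrt\beta$. Therefore
\[
\frac\mu2\le\frac{|d_k|}{|x_k|}\le\frac{L}{1-\sqrt\beta}.
\]

Since $|z|\ge1-40/\kappa>0$, the states $y(z,\lambda)$ are bounded uniformly over all $\theta$. Their convex combinations are again states, by the construction \eqref{eq:mix}. Let $\cY$ be their closed convex hull, which is compact. By uniform continuity, $\varphi$ extends continuously to $\cY\times B$. Write $\varphi=(\varphi^\theta,\varphi^r)$ and define a set-valued map from $\cY\times B$ to itself by
\[
T(Y,r)=\operatorname{conv}\bigl\{y(z,\lambda):(z,\lambda)\in\cS(\varphi^\theta(Y,r))\bigr\}\times\{\varphi^r(Y,r)\}.
\]

The values of $T$ are convex, and they are nonempty by Lemma~\ref{lem:spiral}. The map $\cS$ has a closed graph and is locally bounded, because $\rho(\cdot)$ is continuous and the admissible pairs form a compact set. The map $y$ is continuous. By Carath\'eodory's theorem, the convex hull needs only a fixed number of terms. Passing to convergent subsequences of these terms and their weights shows that $T$ has a closed graph. Kakutani's theorem now gives $(Y,r)\in T(Y,r)$. With $\theta=\varphi^\theta(Y,r)$, this means
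\[
Y=\sum_iw_i\,y(z_i,\lambda_i),\qquad (z_i,\lambda_i)\in\cS(\theta),\qquad \varphi^r(Y,r)=r,
\]
for a finite probability vector $w$.

Let $f\in\cF_{\mu,L}$ be the mixture \eqref{eq:mix} of the corresponding planar functions, and let $x_k=(\sqrt{w_i}\,z_i^k)_i$ for $k\in\mathbb Z$. For MAG, mix the vectors $d_k$ in the same way. This is a trajectory on $f$ with constant parameters $\theta$. All $|z_i|$ equal $\rho(\theta)$, so $\|x_k\|=\rho(\theta)^k$ and the state equals $Y$ at every $k$. Initialize the rule on this trajectory with $r_1=r$. By induction it always sees $(Y,r)$, plays $\theta$, and remains on the trajectory. This proves (i).

For (ii), repeat the argument with $\rho(\theta)=\rho_Q(\theta)$ and with real $\lambda$ only. Then $\cS(\theta)$ is nonempty by the definition of $\rho_Q$, and the mixture is quadratic. The states remain bounded because $\rho_Q\ge(\sqrt\kappa-1)/(\sqrt\kappa+1)>0$ for all parameters \cite{polyak64,gtd}.
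\end{proof}

\subsection{Proof for Stochastic Settings}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Normalize $x^\ast=0$ and $\inf f(\cdot\,;\xi)=0$, so that $f(0)\le\sigma^2$. The infimum of a sum over separate blocks is the sum of the infima. Hence $\cC$ is closed under mixtures, and Lemma~\ref{lem:mix} holds along each sample path. Call a path \emph{distinct} if its $nb$ labels are all different.

\emph{Step 1: making the samples look alike.} Let $I\in\cC$ have $m_0$ labels, and let $m\ge nb$ be a multiple of $m_0$. Consider all maps $\pi:\{1,\dots,m\}\to\{1,\dots,m_0\}$ that take each value exactly $m/m_0$ times. Each gives an instance with losses $f(\cdot\,;\pi(\xi))$ and the same average $f$. Let $I^{(m)}\in\cC$ be the uniform mixture of these instances.

Fix a distinct path $\xi_1,\dots,\xi_{nb}$ and choose $\p\hspace{0pt}i$ uniformly. The law of $(\pi(\xi_1),\dots,\pi(\xi_{nb}))$ is that of draws without replacement from an urn with $m/m_0$ copies of each original label. This law does not depend on the path. By Lemma~\ref{lem:mix}, the histories and the error of a schedule $\theta$ on $I^{(m)}$ are expectations under this law. They are therefore \emph{the same on all distinct paths}. Denote them by $Z_k(\theta,I^{(m)})$ and $e(\theta,I^{(m)})$.

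As $m\to\infty$, the urn law converges to the uniform law on the finite set $\{1,\dots,m_0\}^{nb}$. So $e(\theta,I^{(m)})$ converges to the expected error of $\theta$ on $I$, uniformly on compact sets of schedules.

\emph{Step 2: a compact set of parameters.} Every loss of $I^{(m)}$ takes the value $f(0)\le\sigma^2$ at the origin. Let $\cC'\subseteq\cC$ consist of the instances in which every loss is at most $\sigma^2$ at the origin. This class contains $Q$ and is closed under mixtures. On it, every batch satisfies $f_S(0)-\inf f_S\le\sigma^2$ and $\|\nabla f_S(0)\|^2\le2L\sigma^2$. Bounded parameters therefore give bounded histories.

Choose $\delta\in(0,1)$ with $v':=v/(1-\delta)<V^{\rm st}$. Step 1 of the proof of Theorem~\ref{thm:main} applies to $\cC'_\delta$. It gives a compact convex set $C=C_1\times\dots\times C_n$ and continuous maps $\tilde\varphi_k$ into $C_k$ that agree with the rule along all runs on $\cC'_\delta$. None of these depends on $m$.

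\emph{Step 3: the fixed point.} By compactness there are $I_1,\dots,I_M\in\cC$ such that each $\theta\in C$ has expected error greater than $v'$ on at least one of them. Choose a common multiple $m\ge nb$ of their numbers of labels, so large that $(nb)^2/m\le\epsilon$ and
\[
\max_ie(\theta,I_i^{(m)})>v'\qquad\text{for all }\theta\in C .
\]
Put $I(w)=\delta Q\oplus(1-\delta)\bigoplus_iw_iI_i^{(m)}\in\cC'_\delta$. Apply Lemma~\ref{lem:fix} with threshold $v'$, with $e_i=e(\cdot,I_i^{(m)})$, and with
\[
\Psi(\theta,w)=\bigl(\tilde\varphi_k(Z_k(\theta,I(w)))\bigr)_{k\le n},
\]
where the histories are those on distinct paths. Let $(\theta,w)$ be the resulting pair.

The induction in Step 4 of the proof of Theorem~\ref{thm:main} shows that, on $I(w)$, the rule plays $\theta$ along every distinct path. Its error on such a path exceeds $(1-\delta)v'=v$. Finally, the path is distinct with probability at least $1-(nb)^2/m\ge1-\epsilon$.
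\end{proof}

\end{document}
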